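\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}

\title{A Direct Proof of the Error Formula for\\ Regularized Least-Squares Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regularized least squares is a simple way to train a linear classifier when some of the labels are wrong. For a two-class Gaussian mixture and an arbitrary separable convex regularizer, Akhtiamov, Ghane and Hassibi expressed its generalization error through a min-max problem in three scalars. They derived this formula from the Convex Gaussian Min-Max Theorem (CGMT). We give a self-contained proof that uses no Gordon-type inequality, no message passing and no spectral asymptotics. A change of variables and the bound $x^j/j!\le e^x$ show that the law of the trained weights is at most $O(\sqrt n)$ times the law of the minimizer of a problem with only four Gaussian vectors. One monotonicity inequality then locates that minimizer. The argument needs no smoothness, no strong convexity and no a priori bound on the weights.
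\end{abstract}

\section{INTRODUCTION}

When a model has more parameters than training points, the regularizer largely decides which classifier is learned and how much harm the mislabeled points do. The Master theorem of \cite[Theorem 2]{AGH} makes this quantitative for linear regression on a Gaussian mixture, and it underlies the analysis of sparse and one-bit classifiers in that work. The theorem concerns the \emph{minimizer} of a random convex function, whereas the tool used to derive it compares \emph{minimum values}. Can one compare the minimizers themselves? We show that for the square loss this can be done by writing down two densities, and that the Master theorem then follows from first-order optimality conditions.

\section{RELATED WORKS AND OUR CONTRIBUTION}

Most sharp analyses of convex estimators rest either on the CGMT \cite{Stojnic,TOH,TAH,Mignacco}, which builds on Gordon's inequality \cite{Gordon}, or on approximate message passing \cite{BM,Loureiro}. To locate a minimizer with the CGMT, one confines the primal and dual variables to compact sets and finds the limit of an auxiliary optimal value. One then shows that this limit increases when a neighborhood of the predicted minimizer is removed; see \cite{TAH,MM} for complete arguments of this kind. The recent matrix CGMT of \cite{GMH}, which handles several classes, also compares values over bounded sets.

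\cite{AGH} follows this route. It dualizes the loss, applies the CGMT, and reduces the auxiliary problem to scalars by two more variational identities and an exchange of minimum and maximum. The compactness and separation hypotheses of the CGMT are not checked there. Our proof differs in the following ways.

$\bullet$ The CGMT is replaced by an inequality between the laws of two minimizers (Theorem \ref{thm:compare}), which we prove from scratch. It holds at finite $n$ and on all of $\R^d$, so truncation and separation of values are not needed.

$\bullet$ We never compute an optimal value or exchange a minimum with a maximum. The auxiliary problem and the scalar problem turn out to satisfy the same system of equations, and monotonicity of the subdifferential shows that this system is stable.

$\bullet$ The only probabilistic estimate is Chebyshev's inequality, for functions that do not depend on the regularizer. Hence one argument covers both a fixed regularization strength, where the estimator can be close to interpolating, and a strength that grows with $n$.

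Several ingredients come from earlier work. The rotation in Section \ref{sec:setting} and the resulting auxiliary objective appear in \cite{AGH}, where they serve to study strong regularization. Our change of variables is the one behind the Kac--Rice formula, which was applied to empirical risks in \cite{MBB,AMS}. The closest work in method is \cite{AMS}, which obtains sharp asymptotics for smooth convex problems by estimating the expected Hessian determinant through the limiting spectrum. We instead bound that determinant by the Hessian determinant of Gordon's objective, and we are not aware of an earlier statement of the resulting inequality. Solutions are also compared in \cite{Panahi}, by applying Gordon's lemma to zeros of Gaussian processes, and in \cite{MH}, under the assumption that the two solutions coincide. Reading the auxiliary problem as a problem about square-integrable random variables is an established idea; see \cite{MRSY,Kur}.

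\section{PRELIMINARIES}

\subsection{Gaussian Mixture Model}

The pairs $(\mu_{1j},\mu_{2j})$, $j\le d$, are independent and jointly Gaussian, with standard normal entries of correlation $r\in[-1,1]$. The two classes are equally likely, with laws $\cN(\mu_1,\sigma^2I)$ and $\cN(\mu_2,\sigma^2I)$ and labels $+1$ and $-1$. Since $x^Tw$ is Gaussian within each class, the classifier $\operatorname{sign}(x^Tw)$ with $w\neq0$ has generalization error
\[
E(w)=\frac12Q\Big(\frac{\mu_1^Tw}{\sigma\|w\|}\Big)+\frac12Q\Big(-\frac{\mu_2^Tw}{\sigma\|w\|}\Big),
\]
where $Q$ is the standard normal tail function.

\subsection{A comparison theorem for minimizers}

If a convex function has several minimizers, ``the minimizer'' means the one of least norm. An event about a minimizer includes the requirement that it exists. We write $x_+=\max(x,0)$.

\begin{theorem}[Comparison of minimizers]\label{thm:compare}
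Let $n\ge5$ and let $\Phi:\R^d\to\R$ be convex. Let $H\in\R^{(n-3)\times d}$ and $g_0\in\R^d$ have independent standard normal entries, and put $\ell(w)=\sqrt n\|w\|-g_0^Tw$. Denote by $\hat w$ and $\tilde w$ the minimizers of
\[
J(w)=\tfrac12\|Hw\|^2+\Phi(w)\qquad\text{and}\qquad \tilde J(w)=\tfrac12\ell(w)_+^2+\Phi(w).
\]
There is $C_n=O(\sqrt n)$, depending only on $n$, such that for every Borel set $B$,
\[
\Prob(\hat w\in B)\le C_n\,\Prob\big(\tilde w\in B,\ \ell(\tilde w)\ge0\big).
\]
\end{theorem}

\subsection{Regularized linear regression with corrupted labels}\label{sec:setting}

The data matrix is $X=A+M\in\R^{n\times d}$. Here $A$ has i.i.d.\ $\cN(0,\sigma^2)$ entries, independent of the means, and $M$ has $n/2$ rows $\mu_1^T$ and $n/2$ rows $\mu_2^T$. The training labels $z$ are obtained from the true labels $z^\circ\in\{\pm1\}^n$ by flipping $cn/2$ fixed entries in each class, where $c<\frac12$. For a convex $f:\R\to\R$ and $\lambda>0$, the estimator $\hat w$ is the minimizer of
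\begin{equation}\label{eq:est}
\|Xw-z\|^2+\lambda\sum_{j=1}^df(w_j).
\end{equation}
As in \cite{AGH}, we take for granted that the minimum is attained. Throughout,
\[
m=1-2c,\qquad s=\sqrt{1-m^2},\qquad \theta=\sqrt{n/d}<1,\qquad L=\frac{n(1-r)}{2\sigma^2}.
\]
Vectors in $\R^4$ are indexed by $0,1,2,3$, and $e_0=(1,0,0,0)$. We set
\[
\Lambda=\operatorname{diag}\Big(1,\ \sqrt{1+L},\ \sqrt{1+\tfrac{n(1+r)}{2\sigma^2}},\ 1\Big),\qquad
\zeta=\frac\theta\sigma(0,m,0,s),\qquad \phi(x)=\frac{\lambda}{2\sigma^2}f\Big(\frac x{\sqrt d}\Big).
\]

Choose an orthonormal basis of $\R^n$ with $u_1=z^\circ/\sqrt n$, $u_2=(1,\dots,1)/\sqrt n$ and $z=\sqrt n(mu_1+su_3)$. The vectors $\mu_\pm=(\mu_1\pm\mu_2)/2$ are independent, and
\begin{equation}\label{eq:rows}
X^Tu_1=\sqrt n\,\mu_-+A^Tu_1,\qquad X^Tu_2=\sqrt n\,\mu_++A^Tu_2,\qquad X^Tu_i=A^Tu_i\quad(i\ge3).
\end{equation}
In this basis the first three rows of $X$ are therefore $\sigma\Lambda_ig_i^T$, $i=1,2,3$, and the others form a matrix $\sigma H$, where $g_1,g_2,g_3,H$ are independent and standard Gaussian. After division by $2\sigma^2$, the objective \eqref{eq:est} is the function $J$ of Theorem \ref{thm:compare} with
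\begin{equation}\label{eq:Phi}
\Phi(w)=\frac12\sum_{i=1}^3\big(\sqrt d\,\zeta_i-\Lambda_ig_i^Tw\big)^2+\sum_{j=1}^d\phi(\sqrt d\,w_j).
\end{equation}

\subsection{The scalar problem}

Let $e_f(a;t)=\min_x\{(a-x)^2/(2t)+f(x)\}$ be the Moreau envelope. Its minimizer $\operatorname{prox}_{tf}(a)$ is a nondecreasing, $1$-Lipschitz, surjective function of $a$. With $G\sim\cN(0,1)$, put
\[
\Delta=m-\frac\gamma2,\qquad \Xi=\sqrt{\frac{1-r}{2\sigma^4}\Delta^2+\frac1{n^2\tau^2\sigma^2}},\qquad t=\frac{\lambda}{\beta\tau n\sigma^2}.
\]
The scalar problem of \cite{AGH} is $\min_{\tau\ge0}\max_{\beta\ge0,\gamma}\Psi(\tau,\beta,\gamma)$, where
\[
\Psi=\frac{\beta\tau}2\Big(n-\frac n4\gamma^2-\frac{nd(1-r)}{2\sigma^2}\Delta^2\Big)+\frac\beta{2\tau}\Big(1-\frac dn\Big)-\frac{\beta^2}4+d\lambda\,\E\,e_f(\Xi G;t).
\]
A \emph{solution} is a triple with $\tau,\beta>0$ at which the outer minimum and the inner maximum are attained. The boundary gives no prediction: $\Xi$ is undefined at $\tau=0$, and at $\beta=0$ the objective is the constant $d\lambda\inf f$, which does not determine $\gamma$.

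\subsection{The approach and its intuition}\label{sec:approach}

By Theorem \ref{thm:compare}, it is enough to locate the minimizer of $\tilde J$ with failure probability $o(n^{-1/2})$. Its optimality conditions have the following form.

\begin{definition}
A \emph{state} for a square-integrable random vector $Z\in\R^4$ consists of a number $\rho\ge0$, a random variable $U$ with $\E U^2=1$, the vector $y=\E[ZU]$, and a vector $p\in\R^4$ with $p_0\ge0$, such that
\begin{align}
\Lambda^{-1}p&=\zeta+\rho(\theta e_0-\Lambda y),\label{eq:S1}\\
p^TZ-\theta p_0U&\in\partial\phi(\rho U)\quad\text{almost surely.}\label{eq:S2}
\end{align}
\end{definition}

To see this, freeze $g_0,\dots,g_3$, draw $j$ uniformly from $\{1,\dots,d\}$, and put $\hat Z=(g_{0j},\dots,g_{3j})$. Let $w$ minimize $\tilde J$, with $\Phi$ as in \eqref{eq:Phi}, and suppose $\ell(w)\ge0$. Take $\rho=\|w\|$ and $U=\sqrt d\,w_j/\rho$ (or $U=1$ if $w=0$), and define $p$ by \eqref{eq:S1}. Then $\rho y_i=g_i^Tw/\sqrt d$ and $p_0=\ell(w)/\sqrt d\ge0$. The $j$th partial derivative of the four squared terms of $\tilde J$ is $\sqrt d(\theta p_0U-p^T\hat Z)$, so $0\in\partial\tilde J(w)$ is exactly \eqref{eq:S2}. Thus $w$ gives a state for $\hat Z$.

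The scalar problem gives a state for a Gaussian vector.

\begin{lemma}\label{lem:scalar}
Given a solution of the scalar problem, let $W=\operatorname{prox}_{tf}(\Xi G)$, $\rho_*=(d\,\E W^2)^{1/2}$ and $\alpha=\E[GW]/(\theta^2\Xi)$. Then $\rho_*>0$, $0<\alpha<1$, and
\begin{gather}
\alpha=1-\frac{\beta\tau}2,\qquad \frac\gamma2=\alpha L\Delta,\qquad \sigma^2\rho_*^2=\frac1{n\tau^2}-\Delta^2-s^2,\label{eq:stat}\\
\Delta=\frac m{1+\alpha L},\qquad n\sigma^2\Xi^2=\sigma^2\rho_*^2+\Lambda_1^2\Delta^2+s^2.\label{eq:norm}
\end{gather}
Put $\xi=\frac\theta\sigma(\sigma\rho_*,\Lambda_1\Delta,0,s)$ and $q^*=\xi/\|\xi\|$, and realize $G$ as $Z^Tq^*$ with $Z\sim\cN(0,I_4)$. Then
\[
\rho_*,\qquad U_*=\sqrt d\,W/\rho_*,\qquad y^*=\alpha\xi/\rho_*,\qquad p^*=(1-\alpha)\xi
\]
form a state for $Z$.
\end{lemma}

For large $d$ the law of $\hat Z$ is close to that of $Z$. What remains is to show that their states are close.

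\begin{lemma}\label{lem:stable}
Let $n\to\infty$ with $\theta$ fixed and $\liminf\alpha>0$. For each $n$ let $(\rho,U,y,p)$ be a state for a random vector $\hat Z$ that is coupled to $Z\sim\cN(0,I_4)$ with $\E\|\hat Z-Z\|^2\le\varepsilon^2$, where $\varepsilon\to0$. Then $\rho>0$ for large $n$, and
\[
y-y^*\to0,\qquad \Lambda(y-y^*)=\Big(\frac1\rho-\frac1{\rho_*}\Big)\zeta+o(1).
\]
\end{lemma}

\section{MAIN RESULTS}

\subsection{Precise results}

The scalar problem depends on $n$, so the asymptotic equality in \cite{AGH} means that a difference tends to zero.

\begin{theorem}[Master theorem]\label{thm:master}
Fix $d/n>1$, $0<c<\frac12$, $\sigma>0$, $r\in[-1,1]$, $\lambda>0$ and a convex $f:\R\to\R$. For each $n$ let $(\tau,\beta,\gamma)$ be a solution of the scalar problem. Then, as $n\to\infty$, we have $\Prob(\hat w=0)\to0$ and
\[
E(\hat w)-Q\left(\frac{\gamma}{2\sqrt{\frac1{n\tau^2}-(1-c)(\frac\gamma2-1)^2-c(\frac\gamma2+1)^2}}\right)\longrightarrow0\quad\text{in probability.}
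\]
The same is true for $c=0$ if $f$ is even. Both statements remain true when $f,\lambda,\sigma,r$ vary with $n$, provided that $\limsup\beta\tau<2$.
\end{theorem}

\subsection{Remarks on the hypotheses}

These remarks are not used in the proof. They are justified in Appendix \ref{app:remarks}.

\begin{remark}\label{rem:unique}
If $f$ has at most one minimizer, then almost surely so does \eqref{eq:est}, and the least-norm convention plays no role.
\end{remark}

\begin{remark}\label{rem:scale}
For fixed $\sigma$ and $c>0$, the condition $\limsup\beta\tau<2$ holds for $f(x)=x^2$ with $\lambda=O(n)$ and for $f(x)=|x|$ with $\lambda=O(\sqrt n)$. Some restriction on a growing $\lambda$ is necessary, because a large enough $\ell_1$ penalty gives $\hat w=0$.
\end{remark}

\begin{remark}\label{rem:clean}
Without corrupted labels the formula cannot hold for every convex $f$. It fails for $c=r=0$, $\sigma=\lambda=1$, $d=2n$ and $f(x)=\operatorname{dist}(x,[0,1])$.
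\end{remark}

\section{CONCLUSION}

We proved the Master theorem of \cite{AGH} by comparing the densities of two minimizers and then comparing two solutions of one system of equations. The first step allows any convex regularizer; separability enters only in the second. The first step does rely on the rotation invariance of the square loss, and we do not know whether it extends to other losses or to several classes.

\appendix

\section{USEFUL TECHNICAL RESULTS}

\noindent{\bf A determinant bound.} {\it Let $D\succ0$ and $\Pi\succeq0$ be $d\times d$ matrices, and let $V$ have $k$ independent $\cN(0,\Pi)$ rows. For every $\kappa>0$,}
\begin{equation}\label{eq:det}
\E\det(D+V^TV)\le k!\,\kappa^{-k}e^\kappa\det(D+\kappa\Pi).
\end{equation}

\begin{proof}
After a congruence we may assume $D=I$ and $\Pi=\operatorname{diag}(\pi_i)$. Expand $\det(I+V^TV)$ as the sum of the principal minors of $V^TV$. Minors of size $j>k$ vanish. A minor on a set $S$ of size $j\le k$ is the Gram determinant of $j$ independent Gaussian vectors in $\R^k$. By Gram--Schmidt, its mean is $k(k-1)\cdots(k-j+1)\prod_{i\in S}\pi_i$. Since $\kappa^{k-j}/(k-j)!\le e^\kappa$, this is at most $k!\,\kappa^{-k}e^\kappa\prod_{i\in S}(\kappa\pi_i)$. Now sum over $S$.
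\end{proof}

\noindent{\bf A coupling.} {\it Let $\mathcal W$ be the quadratic Wasserstein distance between $\cN(0,I_4)$ and the empirical law of $d$ independent samples from it. There are $\varepsilon_d\to0$ with}
\begin{equation}\label{eq:couple}
\Prob(\mathcal W\ge\varepsilon_d)=o(d^{-1/2}).
\end{equation}

\begin{proof}
Convergence in this distance is equivalent to weak convergence together with convergence of the second moment \cite[Theorem 6.9]{Villani}, and weak convergence is tested by countably many bounded continuous functions. So for each $\varepsilon>0$ there are $\delta>0$ and finitely many functions, each bounded or equal to $\|x\|^2$, such that $\mathcal W<\varepsilon$ whenever their empirical means are within $\delta$ of their Gaussian means. Chebyshev's inequality gives $\Prob(\mathcal W\ge\varepsilon)=O_\varepsilon(1/d)$. Let $\varepsilon$ decrease slowly enough.
\end{proof}

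\section{PROOFS OF THE LEMMAS}

\subsection{Proof of Lemma \ref{lem:scalar}}

\begin{proof}
As $W$ is a nonconstant nondecreasing function of $G$, both $\rho_*$ and $\alpha$ are positive. Expanding the square in $e_f$ and using $n\sigma^2\Xi^2=L\Delta^2+1/(n\tau^2)$, we get
\[
\Psi=\frac{n\beta\tau}2\Big(1-\frac{\gamma^2}4\Big)+\frac\beta{2\tau}-\frac{\beta^2}4+d\,\E\min_x\Big\{n\sigma^2\beta\tau\Big(\frac{x^2}2-\Xi Gx\Big)+\lambda f(x)\Big\}.
\]
This function is $C^1$ for $\tau,\beta>0$, and it may be differentiated with $x$ frozen at $W$. (The minimizer $W$ is unique, continuous in the parameters, and grows at most linearly in $G$.)

We first check that a solution is a critical point. Clearly $\partial_\beta\Psi=\partial_\gamma\Psi=0$. For $\tau$ we use Danskin's argument. The variable $n\sigma^2\beta\tau\Xi G$ has the law of $\sigma\tau\sqrt{nL}\,\beta\Delta G_1+\sigma\beta G_2$ with $G_1,G_2$ independent standard normals, and this is linear in $(\beta,\beta\gamma)$. Hence $\Psi$ is strictly concave in $(\beta,\beta\gamma)$. It follows that for $\tau'$ near $\tau$ the inner maximum is attained at a point $(\beta',\gamma')$ that tends to $(\beta,\gamma)$ as $\tau'\to\tau$. Since
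\[
\Psi(\tau',\beta',\gamma')\ge\Psi(\tau,\beta,\gamma)\ge\Psi(\tau,\beta',\gamma'),
\]
letting $\tau'\to\tau$ from both sides gives $\partial_\tau\Psi=0$.

With $K=1-\gamma^2/4+\sigma^2\rho_*^2-2\alpha n\sigma^2\Xi^2$, the equations for $\beta$, $\tau$ and $\gamma$ read
\[
K+\frac{1-\beta\tau}{n\tau^2}=0,\qquad K-\frac{1-2\alpha}{n\tau^2}=0,\qquad \frac\gamma2=\alpha L\Delta.
\]
The first two give $\alpha=1-\beta\tau/2<1$. The last two give
\[
\frac1{n\tau^2}-\sigma^2\rho_*^2=1-\frac{\gamma^2}4-\gamma\Delta=\Delta^2+s^2.
\]
This proves \eqref{eq:stat}, and \eqref{eq:norm} follows.

By \eqref{eq:norm}, $\|\xi\|=\theta\sqrt n\,\Xi$. Therefore $\E[ZU_*]=\E[GU_*]\,q^*=\alpha\xi/\rho_*=y^*$. Equation \eqref{eq:S1} becomes $((1-\alpha)\Lambda^{-1}+\alpha\Lambda)\xi=\zeta+\theta\rho_*e_0$. In coordinate $1$ this is $(1+\alpha L)\Delta=m$, and the other coordinates are immediate. Finally,
\[
Z^Tp^*-\theta p_0^*U_*=\frac{n\beta\tau}{2\sqrt d}(\Xi G-W),
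\]
so \eqref{eq:S2} is the optimality condition $\Xi G-W\in t\,\partial f(W)$ of the proximal map.
\end{proof}

\subsection{Proof of Lemma \ref{lem:stable}}

\begin{proof}
Write $y^*=\omega q^*$, where $\omega=\E[GU_*]\le1$. Since $\omega q_0^*=y_0^*=\alpha\theta$, both $\omega$ and $q_0^*$ are bounded away from zero. Also $\|y\|\le1+\varepsilon$. Put
\[
N=\rho_*\|p\|+\rho\|p^*\|,\qquad S=\rho_*p_0+\rho p_0^*.
\]
For a unit vector $q\in\R^4$, let $U_q$ be $U_*$ with $G$ replaced by $q^TZ$. Then $\E U_q^2=1$, $\E[ZU_q]=\omega q$, and $\|p^*\|q^TZ-\theta p_0^*U_q\in\partial\phi(\rho_*U_q)$. By \eqref{eq:S2} and the monotonicity of $\partial\phi$,
\[
\theta\,\E\big[(p_0U-p_0^*U_q)(\rho U-\rho_*U_q)\big]\le\E\big[(p^T\hat Z-\|p^*\|q^TZ)(\rho U-\rho_*U_q)\big].
\]
The left side equals $\theta(p_0-p_0^*)(\rho-\rho_*)+\frac12\theta S\,\E(U-U_q)^2$. On the right, exchanging $Z$ and $\hat Z$ in the two cross terms costs at most $\varepsilon N$ and leaves
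\[
(p-\|p^*\|q)^T(\rho y-\rho_*\omega q)=(p-p^*)^T(\rho y-\rho_*y^*)-(q-q^*)^T(\rho_*\omega p+\rho\|p^*\|y).
\]
By \eqref{eq:S1}, $\rho y-\rho_*y^*=\theta(\rho-\rho_*)e_0-\Lambda^{-2}(p-p^*)$. The terms in $\rho-\rho_*$ cancel, and for every unit $q$ we obtain
\begin{equation}\label{eq:key}
(q-q^*)^T(\rho_*\omega p+\rho\|p^*\|y)+\|\Lambda^{-1}(p-p^*)\|^2+\frac{\theta S}2\,\E(U-U_q)^2\le\varepsilon N.
\end{equation}

First choose $q$ with $p=\|p\|q$. Then
\[
(q-q^*)^Tp=\tfrac12\|p\|\,\|q-q^*\|^2\ge\tfrac12\|p\|(q_0-q_0^*)^2\ge\tfrac12\|p\|(q_0^*)^2-p_0.
\]
Since $\rho\|p^*\|=\rho p_0^*/q_0^*=O(S)$, inequality \eqref{eq:key} gives $N=O(S+\varepsilon N)$, and so $N=O(S)$. This rules out $\rho=0$, where $p=\Lambda\zeta\ne0$ and $S=0<N$. In particular $S>0$.

Next choose $q=q^*$. Now \eqref{eq:key} gives
\[
\E(U-U_*)^2=O(\varepsilon),\qquad \|\Lambda^{-1}(p-p^*)\|^2=O(\varepsilon S).
\]
The first bound implies $y-y^*\to0$.

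For the other claim put $v=\Lambda^{-1}p/\rho$ and $v^*=\Lambda^{-1}p^*/\rho_*$. By \eqref{eq:S1}, we have to show that $v-v^*\to0$. The coordinates $v_0=\theta-y_0$ and $v_0^*=\theta-y_0^*$ are bounded and differ by $o(1)$. Since $S=\rho\rho_*(v_0+v_0^*)$ and $\Lambda\succeq I$, our bounds give
\[
\|\rho v-\rho_*v^*\|^2=O(\varepsilon\rho\rho_*),\qquad \|v\|+\|v^*\|\le\frac N{\rho\rho_*}=O(v_0+v_0^*).
\]
These facts are symmetric in the two states, so assume $\rho\le\rho_*$. The first bound yields $v-v^*=(1-\rho/\rho_*)v+o(1)$, whose coordinate $0$ shows that $(1-\rho/\rho_*)v_0\to0$. The second yields $\|v\|=O(v_0)+o(1)$. Hence $v-v^*\to0$.
\end{proof}

\section{PROOFS OF THE MAIN RESULTS}

\subsection{Proof of Theorem \ref{thm:compare}}

\begin{proof}
Suppose first that $\Phi$ is smooth and strongly convex. Fix $w\ne0$ and put $k=n-4$, $u=w/\|w\|$ and $\Pi=I-uu^T$.

The vector $Hu$ is independent of $H\Pi$. Rotating $Hu$ onto the first coordinate axis gives
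\[
H^TH=bb^T+V^TV,\qquad b=\chi u+\eta,
\]
where $\chi=\|Hu\|$, the vector $\eta$ and the $k$ rows of $V$ have law $\cN(0,\Pi)$, and all of these are independent. With $D=bb^T+\nabla^2\Phi(w)$ we have
\[
\nabla J(w)=\|w\|\chi b+\nabla\Phi(w),\qquad \nabla^2J(w)=D+V^TV.
\]
For $\tilde J$, define instead $\chi=\sqrt n-g_0^Tu$ and $\eta=-\Pi g_0$, and form $b$ and $D$ in the same way. Again $\eta\sim\cN(0,\Pi)$ is independent of $\chi$. Since $\ell(w)=\|w\|\chi$ and $\nabla\ell(w)=b$, on the event $\chi>0$ we have
\[
\nabla\tilde J(w)=\|w\|\chi b+\nabla\Phi(w),\qquad \nabla^2\tilde J(w)=D+\sqrt n\,\chi\,\Pi.
\]
So the two gradients are the same function of $(\chi,\eta)$, and the Hessian determinants are compared by \eqref{eq:det} with $\kappa=\sqrt n\chi$. The factor in \eqref{eq:det} turns the first density of $\chi$ into a constant multiple of the second: for $\chi>0$,
\[
\frac{\chi^ke^{-\chi^2/2}}{2^{(k-1)/2}\Gamma(\frac{k+1}2)}\cdot\frac{k!\,e^{\sqrt n\chi}}{(\sqrt n\chi)^k}=C_n\frac{e^{-(\chi-\sqrt n)^2/2}}{\sqrt{2\pi}},
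\qquad C_n=\frac{\sqrt{2\pi}\,k!\,e^{n/2}}{2^{(k-1)/2}\Gamma(\frac{k+1}2)\,n^{k/2}}.
\]
By Stirling's formula, $C_n\sim2\sqrt{\pi n}$. Thus for every probability density $\psi$ on $\R^d$,
\[
\E\big[\psi(\nabla J(w))\det\nabla^2J(w)\big]\le C_n\,\E\big[\psi(\nabla\tilde J(w))\det\nabla^2\tilde J(w);\ \ell(w)>0\big].
\]
Multiply by a continuous, compactly supported $h(w)\ge0$ and integrate over $w$. The gradient maps are bijections of $\R^d$. Their inverses send $a$ to the minimizers $\hat w_a$ of $J(w)-a^Tw$ and $\tilde w_a$ of $\tilde J(w)-a^Tw$. The first is a diffeomorphism, and so is the second on the open set $\{\ell>0\}$. Changing variables, we get
\begin{equation}\label{eq:tilt}
\int\psi(a)\,\E\,h(\hat w_a)\,da\le C_n\int\psi(a)\,\E\big[h(\tilde w_a);\ \ell(\tilde w_a)>0\big]\,da.
\end{equation}

Now let $\Phi$ be any convex function. Mollify it with error at most $j^{-2}$ on the ball $\|w\|\le j$, add $\|w\|^2/j$, and apply \eqref{eq:tilt} with $\psi$ supported in $\|a\|\le j^{-3}$. Fix $H$ and let $j\to\infty$. If $\hat w$ exists, any point $w$ of the ball whose perturbed and tilted cost is at most that of $\hat w$ satisfies
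\[
j\big(J(w)-\min J\big)+\|w\|^2\le\|\hat w\|^2+4/j.
\]
Such points tend uniformly to the least-norm minimizer $\hat w$. By convexity so does the whole sublevel set, and with it $\hat w_a$. If $\hat w$ does not exist, then $\hat w_a$ leaves every compact set, because a limit point would minimize $J$. The same reasoning applies to $\tilde J$. Bounded convergence on the left of \eqref{eq:tilt} and the reverse Fatou lemma on the right give
\[
\E\,h(\hat w)\le C_n\,\E[h(\tilde w);\ \ell(\tilde w)\ge0],
\]
where a missing minimizer contributes zero. As $h$ is arbitrary, the theorem follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:master}}

\begin{proof}
We first assume $\limsup\beta\tau<2$, that is, $\liminf\alpha>0$. Step 4 shows that this is automatic for fixed parameters. Since $(1-c)(\frac\gamma2-1)^2+c(\frac\gamma2+1)^2=\Delta^2+s^2$, equation \eqref{eq:stat} shows that the predicted error is $Q(T_*)$ with $T_*=\gamma/(2\sigma\rho_*)$.

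\medskip\noindent\emph{Step 1: the error in terms of the data.} For $w\ne0$ and $i=1,2$ put
\[
T_i(w)=(\Lambda_i-\Lambda_i^{-1})\frac{g_i^Tw}{\sqrt n\|w\|},\qquad \bar E(w)=\tfrac12Q(T_1+T_2)+\tfrac12Q(T_1-T_2).
\]
By \eqref{eq:rows}, conditionally on $X$ the vector $\mu_-$ is Gaussian with mean $\sigma(\Lambda_1-\Lambda_1^{-1})g_1/\sqrt n$ and covariance at most $\sigma^2I/n$. The same holds for $\mu_+$ with index $2$. As $\hat w$ is a function of $X$, the quantities $\mu_\mp^T\hat w/(\sigma\|\hat w\|)$ have conditional means $T_1(\hat w),T_2(\hat w)$ and conditional variances at most $1/n$. So $E(\hat w)-\bar E(\hat w)\to0$ in probability on the event $\hat w\ne0$.

\medskip\noindent\emph{Step 2: the auxiliary minimizer.} Let $\mathcal W$ be the distance between $\cN(0,I_4)$ and the law of the vector $\hat Z$ of Section \ref{sec:approach}. Take any sequence of realizations of $g_0,\dots,g_3$ with $\mathcal W<\varepsilon_d$, and any minimizers $w$ of $\tilde J$ with $\ell(w)\ge0$. Lemma \ref{lem:stable} applies to the resulting states, so $w\ne0$ for large $n$. We claim that $\bar E(w)-Q(T_*)\to0$.

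We have $T_i(w)=(1-\Lambda_i^{-2})\Lambda_iy_i/\theta$. By Lemma \ref{lem:scalar}, this expression with $y^*$ in place of $y$ equals $T_*$ for $i=1$ and $0$ for $i=2$. Since $\zeta_2=0$, Lemma \ref{lem:stable} gives $T_2\to0$.

Let $c>0$. As $\Lambda_3=1$, the two conclusions of Lemma \ref{lem:stable} give $(\rho^{-1}-\rho_*^{-1})\zeta_3\to0$. The ratio $\zeta_1/\zeta_3=m/s$ is fixed, so $\Lambda_1(y_1-y_1^*)\to0$. Thus $T_1-T_*\to0$, which proves the claim.

Let $c=0$ and $f$ be even, and put $Y=W/\Xi$. Then $\E Y^2=(\theta q_0^*)^2$ and $\E[GY]=\alpha\theta^2$. Both $Y$ and $G-Y$ are odd nondecreasing functions of $G$. Their absolute values are therefore nondecreasing in $|G|$, and so nonnegatively correlated:
\[
\E|Y|\;\E|G-Y|\le\E[Y(G-Y)]\le\theta^2\big(1-(q_0^*)^2\big)=(\theta q_1^*)^2.
\]
The two variables are dominated by $|G|$ and have $L^2$ norms at least $\theta q_0^*$ and $1-\theta$. Since $(\E F^2)^2\le\E|F|\,\E|G|^3$ whenever $|F|\le|G|$, the left side is bounded away from zero. So is $y_1^*=\omega q_1^*$. Hence $y_1/y_1^*\to1$ and $T_1=(1+o(1))T_*$, which again proves the claim.

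\medskip\noindent\emph{Step 3: transfer.} Fix $\delta>0$. Let $B$ consist of $0$ and all $w\neq0$ with $|\bar E(w)-Q(T_*)|>\delta$. This set depends only on $g_1$ and $g_2$. Because the sequences in Step 2 were arbitrary, for large $n$ the event $\{\tilde w\in B,\ \ell(\tilde w)\ge0\}$ forces $\mathcal W\ge\varepsilon_d$. Apply Theorem \ref{thm:compare} conditionally on $g_1,g_2,g_3$, average, and use \eqref{eq:couple}:
\[
\Prob(\hat w\in B)\le C_n\,\Prob(\mathcal W\ge\varepsilon_d)\longrightarrow0.
\]
Together with Step 1, this is the assertion.

\medskip\noindent\emph{Step 4: fixed parameters.} Let $f,\lambda,\sigma,r$ be fixed, and suppose that $\alpha\to0$ along a subsequence. Then $t=O(1/n)$ and $L=O(n)$. By \eqref{eq:norm},
\[
\sigma\sqrt n\,\Xi\ge\Lambda_1\Delta\ge\frac m{1+\alpha\sqrt L},
\]
so $t/\Xi\to0$. Put $Y=W/\Xi$ and let $Y_0$ be its value at $G=0$. With $f'$ the right derivative of $f$, the proximal map satisfies
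\begin{equation}\label{eq:prox}
|Y-G|\le(t/\Xi)\,|f'(\Xi G)|.
\end{equation}
In particular $Y_0\to0$. As $Y$ is nondecreasing and $1$-Lipschitz in $G$,
\[
\E(Y-Y_0)^2\le\E[G(Y-Y_0)]=\alpha\theta^2\to0.
\]
So $\E Y^2\to0$, that is, $\rho_*^2=o(n\Xi^2)$, and \eqref{eq:norm} shows that $\Xi$ is bounded. But then \eqref{eq:prox} gives $Y\to G$ pointwise, which contradicts $\E Y^2\to0$ by Fatou's lemma.
\end{proof}

\section{DERIVATIONS BEHIND THE REMARKS}\label{app:remarks}

\subsection{Derivations behind Remark \ref{rem:unique}}

We adapt the general position argument for the lasso \cite{Tib}. Two minimizers have the same $Xw$, and hence share the subgradient $2X^T(z-Xw)/\lambda$ of the regularizer. Almost surely any $n$ columns of $X$ are linearly independent, so two distinct minimizers differ on some set $S$ of $n+1$ coordinates. Each entry of the subgradient on $S$ is then the slope of an affine piece of $f$. There are countably many such slopes, and none is zero. But $X$ has a density, so a fixed nonzero vector of $\R^{n+1}$ almost surely lies outside the range of $X_S^T$.

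\subsection{Derivations behind Remark \ref{rem:scale}}

For $f(x)=x^2$ we have $\alpha\theta^2=1/(1+2t)$. For $f(x)=|x|$ we have $\alpha\theta^2=2Q(t/\Xi)$, and $\Xi\ge s/(\sigma\sqrt n)$ by \eqref{eq:norm}. If $\alpha\to0$, then $t=O(\lambda/n)$. So $t$ is bounded in the first case and $t/\Xi$ is bounded in the second, which contradicts $\alpha\to0$.

\subsection{Derivations behind Remark \ref{rem:clean}}

Suppose the scalar problem has solutions, as otherwise the formula is undefined. We have $W\ge\min(\Xi G,1)$ for $G\ge0$. If $\rho_*$ stayed bounded along a subsequence, this would give $\Xi=O(n^{-1/2})$, and then
\[
n\Xi^2-\rho_*^2\le2n\Xi^2\,\E[G^2;\ G>1/\Xi]
\]
would be exponentially small in $n$. By \eqref{eq:norm}, however, the left side equals $\Lambda_1^2\Delta^2\ge1/(1+n/2)$. Hence $\rho_*\to\infty$. Since $0\le\gamma\le2$, the predicted error tends to $\frac12$.

Wendel's theorem \cite{Wendel} states that $N$ i.i.d.\ points with a symmetric density in $\R^k$ miss the origin in their convex hull with probability $2^{1-N}\sum_{i<k}\binom{N-1}i$. Take $N=2n$ and $k=n-1$. With probability at least $\frac12$, some unit vector $w^\circ$ with nonnegative entries is orthogonal to $X^Tu_i$ for all $i\ge2$. Choose it as a function of these rows, so that it is independent of $g_1$. If also $g_1^Tw^\circ\ge\sqrt2$, then a multiple of $w^\circ$ of norm at most $1$ lies in $[0,1]^d$ and solves $Xw=z$.

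So with probability at least $Q(\sqrt2)/2$ the minimum of \eqref{eq:est} is zero, $X\hat w=z$ and $\|\hat w\|\le1$. On this event $T_2(\hat w)=0$ and $T_1(\hat w)\ge1-o(1)$. By Step 1 of the proof of Theorem \ref{thm:master}, the true error is then at most $Q(1)<\frac12$, up to a term that tends to zero in probability.

\end{document}
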